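# Nonlinear recurrent networks: encoded inputs can lift the curse of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zucchet and Orvieto showed that a linear recurrent network becomes arbitrarily sensitive to its parameters as its memory grows, and attributed this to the reuse of one update at every step. We show that this curse of memory cannot be extended to all nonlinear networks and inputs. For tanh, or any activation that is analytic and non-polynomial on an interval, we construct an open ball of weights for a vanilla network with 141 neurons. On this ball, for specially designed noiseless inputs, gradients neither vanish nor explode, and every parameter derivative of the state is bounded uniformly in time. The inputs can be stationary. They can also encode an arbitrary stream of angles, using $\exp(O((\log\log m)^2))$ steps for the $m$-th angle. The network then tracks the running sum modulo $2\pi$, to fixed accuracy, forever. Our code works for every small analytic perturbation of an ideal update. We prove that any code with this property needs $\Omega(\log m)$ steps per angle on average.

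&nbsp;

A recurrent neural network (RNN) that holds a continuous value for a long time has to preserve it almost exactly at every step. A small error in the weights is repeated at each of these steps, so one expects its effect to accumulate. Zucchet and Orvieto [1] quantified this *curse of memory* for linear networks. The explanation they give makes no use of linearity: the sensitivity of the state is a sum over past updates, and a longer memory leaves more terms in the sum. Is the curse then a law of all recurrent networks?

We answer negatively. Since the weights are shared, the terms of the sum are strongly related, and a suitable input makes them cancel. The cancellation holds to all orders, for all time, and for every weight setting in a fixed ball. It needs no gates, diagonal connectivity or reparametrization.

Section 1 reviews earlier work. Section 2 states the counterexample and Section 3 explains its mechanism. Section 4 gives lower bounds that limit how much the example can be simplified. The longer proofs are in the appendix.

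## 1 Long memories and parameter sensitivity

We consider vanilla RNNs
$$h_t=\sigma(Wh_{t-1}+Ux_t+b),\qquad y_t=Ch_t+c,\qquad h_0=0, \tag{1}$$
with $h_t\in\mathbb R^n$ and parameters $\theta=(W,U,b,C,c)$. Vectors carry the Euclidean norm and derivatives the operator norm, unless stated otherwise. Writing the update as $f_\theta$, we have
$$\frac{dh_t}{d\theta}=\sum_{s\le t}\frac{dh_t}{dh_s}\,\frac{\partial f_\theta}{\partial\theta}(h_{s-1},x_s). \tag{2}$$
For the linear recurrence $h_t=\lambda h_{t-1}+x_t$ with unit white noise as input, [1] shows that $\mathbb E[(dh_t/d\lambda)^2]=(1+\lambda^2)/(1-\lambda^2)^3$ in the stationary regime. This diverges as the memory $1/(1-|\lambda|)$ grows.

Related tensions have long been known. Storing information in hyperbolic attractors makes gradients vanish [2], while continuous attractors require finely tuned weights [3]. Ságodi et al. [4] show that a perturbed continuous attractor survives as a slow manifold, with a bound on the memory error that is linear in time. Park et al. [5] show that oscillations keep gradients alive robustly, although the phase drifts whenever a perturbation changes the frequency. Other remedies discretize the stored value [6], adapt the weights online [7], or add gates [8]. To our knowledge, no earlier construction gives both non-vanishing gradients and time-uniform sensitivity bounds on an open set of weights of (1).

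Our method draws on quantum control, where pulse sequences cancel unknown static errors. We borrow Eulerian walks from Viola and Knill [9], and recursive sequences of faulty operations from [10–12]. The closest precedent is the self-correcting sequences of Bouland and Giurgică-Tiron [12]. These works concern linear evolutions. Here the error is an unknown nonlinear function of the state and the input, and it must be controlled between any two times. For this we use successive changes of variables on shrinking complex strips, as in Arnold's work on circle maps [13].

## 2 A network without the curse of memory

### 2.1 Intuition

Take the recurrence of [1] with $\lambda=-1$ and wrap it around a circle:
$$\bar\varphi_t=\alpha_t-\bar\varphi_{t-1}. \tag{3}$$
We call $\bar\varphi_t$ the *ideal phase*, an input angle $\alpha_t$ a *letter*, and a finite sequence of letters a *word*. This system never forgets.

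A network that approximates (3) makes an error that depends on the current phase and letter. If the input spreads the phase evenly around the circle, the varying part of the error averages out. The minus sign cancels the constant part. The steps that do the spreading are themselves faulty, but we will find a word that cancels their errors too, up to a change of coordinates.

Such a word behaves like a single letter of a more accurate network, so the construction can be repeated. Every time interval splits into a limited number of words of each level. The errors fall so quickly with the level that their total is bounded.

### 2.2 Signal propagation over an infinite horizon

We work in the following setting.

a) **Analytic activation.** On some open interval, $\sigma$ is real analytic and is not a polynomial. This covers tanh, sigmoid, GELU, SiLU and softplus.

b) **Free weights.** The width is any fixed $n\ge141$, inputs and outputs have dimension two, and every entry of $\theta$ may vary.

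c) **Designed inputs.** The input is exactly $x_t=v(\alpha_t)$, where $v(\alpha)=(\cos\alpha,\sin\alpha)$.

Appendix A defines two kinds of input, neither of which depends on the network. The first is a strictly stationary process. The second represents a data stream $\xi_1,\xi_2,\ldots\in\mathbb R$ by the concatenation $\mathrm{Enc}_1(\xi_1)\,\mathrm{Enc}_2(\xi_2)\cdots$. The word $\mathrm{Enc}_m(\xi_m)$ depends only on $m$ and $\xi_m$, so the encoder remembers no data. Its length depends only on $m$ and is $\exp(O((\log\log m)^2))$. We write $t_m$ for the time at which it ends.

**Theorem 1.** *Assume a)–c) and let $0<\eta<1$. There are an open ball $\Theta$ in the full parameter space and a constant $K$ such that, for every $\theta\in\Theta$ and every encoded data stream, the following hold.*

*(i) With $S_m=\xi_1+\dots+\xi_m$, for all $k\le m$,*
$$|y_{t_m}-v(S_m)|\le\eta,\qquad \Big|\frac{\partial y_{t_m}}{\partial\xi_k}-v'(S_m)\Big|\le\eta.$$

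*(ii) For all $0\le s\le t$, we have $K^{-1}\le\|dh_t/dh_s\|\le K$.*

*(iii) For all $0\le s\le t$ and $k\ge1$, the $k$-th derivative of $h_t$ with respect to $(\theta,h_s)$ has norm at most $K^kk!$.*

*Parts (ii) and (iii) also hold almost surely for the stationary input.*

**Forward pass.** By (i), the network integrates arbitrarily many angles without accumulating error. The tolerance on its weights does not shrink with the horizon.

**Backward pass.** By (ii), none of the $t$ Jacobians in (2) is negligible. By (iii) with $s=0$, the sum nevertheless has norm at most $K$. For bounded targets, the time-averaged squared loss therefore has a gradient and a Hessian that are bounded on $\Theta$ independently of the sequence length.

**Comparison with the linear case.** Linear networks remain cursed on our stationary input. Each letter is zero with probability at least $2/3$, so $\mathbb E\cos\alpha_t\ge1/3$. Feeding this coordinate to the linear recurrence gives $\mathbb E[(dh_t/d\lambda)^2]\ge(1-\lambda)^{-4}/9$, by Jensen's inequality. The linearity assumption of [1] thus cannot be dropped, even if stationarity is kept.

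## 3 Cancelling weight errors with the input

The proof uses only that the update is close to (3) on a complex domain. We split the state into a phase $\varphi$ and the remaining coordinates $w$, which lie in a finite-dimensional complex normed space.

**Definition.** A *$(\rho,\varepsilon)$-cell* is a family of maps
$$F_\alpha(\varphi,w)=\big(\psi+E(\varphi,\psi,w),\;G(\varphi,\psi,w)\big),\qquad\psi=\alpha-\varphi,$$
where $E$ and $G$ are holomorphic, $2\pi$-periodic in each of $\varphi$ and $\psi$, and bounded by $\varepsilon$ on
$$|\mathrm{Im}\,\varphi|<\rho,\qquad|\mathrm{Im}\,\psi|<\rho,\qquad|w|<1.$$

Both of our inputs consist of nested blocks. They belong to the class of *tiled* inputs defined in Appendix A.

**Proposition 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\kappa\le1$. Drive a $(1,\kappa\varepsilon_0)$-cell by a tiled input, starting at any time $s$ from $(\varphi_s,w_s)$ with $|w_s|<1$. Suppose that the ideal phases started from $\varphi_s$ satisfy $|\mathrm{Im}\,\bar\varphi_t|\le1/4$ for all $t\ge s$. Then the orbit is defined for all $t\ge s$, and*
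$$|\varphi_t-\bar\varphi_t|\le\kappa/8.$$

This is a threshold result: below a fixed error level, one input corrects every cell forever. To deduce Theorem 1, we show that (1) is such a cell for all $\theta$ in a complex ball. Cauchy's estimate then turns bounds on the state into bounds on its derivatives.

## 4 Where the curse of memory remains

### 4.1 Short codes

On the all-zero data stream, any code for the running sum returns the ideal phase to zero after each datum. Frequent returns prevent cancellation.

**Theorem 3.** *Let $\alpha_1,\dots,\alpha_t$ be real. Suppose that the ideal phase started from $0$ equals $0$ modulo $2\pi$ at $T\ge1$ or more of the times $1,\dots,t$, and put $\ell=t/T$. For some integer $1\le k<2\ell$, the recurrence*
$$\varphi_i=\psi_i+\tau e^{-k}\sin(k\psi_i),\qquad\psi_i=\alpha_i-\varphi_{i-1},\qquad\varphi_0=\frac{\pi}{2k},$$
*satisfies $|d\varphi_t/d\tau|\ge\frac12Te^{-2\ell}$ at $\tau=0$.*

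This recurrence is a $(1,|\tau|)$-cell. If a code satisfies the conclusion of Proposition 2, the derivative is at most $1/(8\varepsilon_0)$. Its mean word length on $T$ zero data is therefore at least $\frac12\log(4\varepsilon_0T)$, even if the encoder has memory. Our code achieves $(\log T)^{O(\log\log T)}$.

### 4.2 Networks that revisit a state

A second-order form of the curse holds in any dimension, provided that we allow general perturbations of the update.

**Theorem 4.** *Consider any $C^2$ recurrence on $\mathbb R^n$ with fixed inputs. Let $h_0$ be a $C^2$ function of a scalar $\xi$, and let $y$ be a scalar $C^2$ function of $h_t$. Suppose that, at some value of $\xi$, we have $dy/d\xi=1$ and the vectors*
$$a_s=\frac{dh_s}{d\xi},\qquad p_s=\frac{dy}{dh_s},\qquad p_s'=\frac{dp_s}{d\xi}\qquad(1\le s\le t)$$
*have norm at most $K$. Let $1\le T\le t$ and $\Lambda=(3t/T)^{16K^2}$. Suppose that at least $T$ of the states $h_1,\dots,h_t$ lie within $\Lambda^{-1/2}$ of a point $h_*$. Then, for some $\beta\in[1,\Lambda]$, following each update by*
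$$h\mapsto h+\tau(h-h_*)e^{-\beta|h-h_*|^2}$$
*gives $\partial^2y/\partial\tau\,\partial\xi\ge T/5$ at $\tau=0$.*

For a value held at a fixed point or on a periodic orbit, $T$ can be taken proportional to $t$. As long as the bound $K$ holds, the gradient then has a sensitivity that grows linearly in time. The perturbation need not be available as a change in the weights of a given network.

### 4.3 Piecewise affine activations and untied weights

**Piecewise affine activations.** Let $\sigma$ be piecewise affine, as ReLU is, and suppose that no pre-activation lies at a breakpoint. Then $dh_t/dh_s$ is a product of $t-s$ factors $D_iW$, with each $D_i$ locally constant. Differentiating along $W\mapsto(1+\tau)W$ gives
$$\Big\|\frac{\partial^2h_t}{\partial W\,\partial h_s}\Big\|\ge\frac{t-s}{\|W\|_F}\,\Big\|\frac{dh_t}{dh_s}\Big\|.$$
Properties (ii) and (iii) are thus incompatible for these activations, whatever the input.

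**Untied weights.** Give step $s$ its own copy $b_s$ of the bias. Since $dh_t/dh_{s-1}=(\partial h_t/\partial b_s)W$, property (ii) implies
$$\sum_{s=1}^t\Big\|\frac{\partial h_t}{\partial b_s}\Big\|_F^2\ge\frac{t}{K^2\|W\|^2}. \tag{4}$$
Weight sharing is therefore necessary for Theorem 1. The left side of (4) is also the mean squared Frobenius norm of the sensitivity to the weights of an extra white-noise input channel, evaluated where those weights are zero. Adding such a channel makes the sensitivity unbounded again.

## 5 Conclusion

Long memory and a shared update do not force a recurrent network to be sensitive to its parameters. With an analytic nonlinearity, sharing makes the errors repeatable enough for a fixed input pattern to remove them. Any extension of the curse of memory to nonlinear networks must therefore restrict the inputs, the activation or the way the state moves, or allow perturbations beyond the weights. It remains open whether codes of polylogarithmic length suffice, and whether a network with constant input can satisfy (ii) and (iii) on an open set of weights.

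## Limitations

Theorem 1 is an existence result. The ball $\Theta$ is very small, and both $K$ and the constants in the code length are very large. We do not show that training finds this ball. The inputs must be exact and the weights must stay fixed during a sequence, so the result does not conflict with the experiments of [1] on noise and text. Only one direction of the state is shown to have persistent memory. The lower bound on code length concerns codes that work for all nearby cells, and a code tailored to one network might be shorter.

# Appendix

## A Definition of the inputs

### A.1 The correcting word

Fix an integer $q\ge2$. Let $I_q$ be the indicator of the grid $\{2\pi k/q:0\le k<q\}$. On the union of the grids of sizes $q$ and $q+1$, put
$$P=I_{q+1}+I_q,\qquad Q=I_{q+1}-I_q.$$
Summing a trigonometric polynomial of degree below $q$ against $Q$ gives its mean. Summing against $P$ gives $2q+1$ times its mean. Thus $Q$ averages with integer weights, which we need because a word uses each letter a whole number of times.

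Form a directed bipartite multigraph whose left and right sides are copies of this union. Place $\mu(p,p')$ edges from left $p$ to right $p'$, and $\nu(p,p')$ edges from right $p'$ to left $p$, where
$$\mu(p,p')=P(p)P(p')+Q(p)\mathbf 1_{p'=0},$$
$$\nu(p,p')=P(p)P(p')+\big(Q(p)-\mathbf 1_{p=0}\big)Q(p').$$
The grids meet only at $0$, where $P=2$ and $Q=0$. Elsewhere $P=|Q|=1$. Hence $\mu\ge1$ and $\nu\ge0$, and the graph is connected. Since $\sum Q=1$,
$$\sum_{p'}(\mu-\nu)(p,p')=\mathbf 1_{p=0},\qquad\sum_p(\mu-\nu)(p,p')=\mathbf 1_{p'=0}.$$
By Euler's theorem, some walk $p_0,\dots,p_M$ from left $0$ to right $0$ uses every edge once. Its length is $M=2(2q+1)^2+1$. Fix such a walk, set $c_i=p_{i-1}+p_i$, and define
$$\mathrm{Sub}_q(\alpha)=(\alpha+c_1,0,0,\ \alpha+c_2,0,0,\ \dots,\ \alpha+c_M,0,0).$$
This word has odd length $L(q)=3M$. We call the displayed zeros *padding*.

Start the ideal phase at $\varphi$ and put $\psi=\alpha-\varphi$. After $i$ triples it equals $\varphi+p_i$ for even $i$ and $\psi+p_i$ for odd $i$. The word therefore acts on the ideal phase as the letter $\alpha$ does. Every intermediate ideal phase is a real translate of $\pm\varphi$ or $\pm\psi$.

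### A.2 Nested words

For $j\ge0$ and a positive integer $a$, set
$$\varepsilon_j=e^{-a(5/4)^j},\quad\delta_j=2^{-j-3},\quad\rho_j=\tfrac12+2^{-j-1},\quad q_j=4a\,3^j,\quad L_j=L(q_j).$$
Then $\rho_0=1$, $\rho_{j+1}=\rho_j-2\delta_j$ and $e^{-q_j\delta_j}\le\sqrt{\varepsilon_j}$. Let $A\ge1$ be the absolute constant of Lemma 6 below. Since $L_j=O(a^29^j)$, we can fix $a$ so large that
$$AL_j^2\delta_j^{-2}\varepsilon_j^{1/4}\le1\ \text{ for all }j,\qquad 14\sum_{j\ge0}\sqrt{\varepsilon_j}\le\frac18. \tag{5}$$

Define $B_0(\alpha)=(\alpha)$. Obtain $B_{j+1}(\alpha)$ by replacing each letter $\beta$ of $\mathrm{Sub}_{q_j}(\alpha)$ with $B_j(\beta)$. The word $B_j(\alpha)$ has length $N_j=L_0\cdots L_{j-1}=\exp(O(j^2))$. By induction, it sends the ideal phase $\varphi$ to $\psi=\alpha-\varphi$ through real translates of $\pm\varphi$ and $\pm\psi$.

Put $n_j=2\varepsilon_j^{-1/2}$, and note that $L_j\le n_j$ by (5). An input $(\alpha_t)_{t\ge1}$, possibly complex, is *tiled* if for each $j$ a tail of it is cut into *level-$j$ blocks*, each spelling a word $B_j(\cdot)$, so that:

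- every letter is a level-$0$ block;
- every level-$(j+1)$ block is cut into the $L_j$ level-$j$ blocks of its definition;
- at most $n_j$ level-$j$ blocks precede the first level-$(j+1)$ block.

### A.3 The code and the stationary process

**The code.** Let $J(m)$ be the least $j$ with $m\le\varepsilon_j^{-1/2}$, so that $J(m)=O(\log\log m)$. Define
$$\mathrm{Enc}_m(\xi)=B_{J(m)}(-\xi)\,B_{J(m)}(0).$$
This word has the announced length and adds $\xi$ to the ideal phase. The function $J$ is nondecreasing and takes the value $j$ at most $\varepsilon_j^{-1/2}$ times. Every encoded stream is therefore tiled.

**The stationary process.** Draw uniform offsets $o_j\in\mathbb Z/N_j\mathbb Z$, consistently with $o_{j+1}\equiv o_j\pmod{N_j}$. Cut $\mathbb Z$ at $o_j+N_j\mathbb Z$ to form the level-$j$ blocks. Label a level-$j$ block $0$ if it occupies a padding position in its parent. Otherwise, give it the label of its parent plus the corresponding $c_i$ of $\mathrm{Sub}_{q_j}$.

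The positions of the successive ancestors of a given time are independent and uniform. Almost surely, every block thus has an ancestor in a padding position, and all labels are determined. Let $\alpha_t$ be the level-$0$ label at time $t$. This process is strictly stationary because the law of the partitions is shift invariant. Its restriction to $t\ge1$ is tiled.

## B Theory

### B.1 Useful lemmas

In this subsection, constants in $O(\cdot)$ are absolute.

**Lemma 5.** *Let $f(\varphi,\psi)$ be holomorphic, $2\pi$-periodic in each variable and bounded by $\varepsilon$ for $|\mathrm{Im}\,\varphi|,|\mathrm{Im}\,\psi|<\rho\le1$. Let $f_1(\psi)$ be its mean over real $\varphi$, let $\bar f$ be the mean of $f_1$, and put $u=f_1-\bar f/2$. If $0<\delta<\rho$ and $|\mathrm{Im}\,\varphi|,|\mathrm{Im}\,\psi|\le\rho-\delta$, the walk of A.1 satisfies*
$$\sum_{i\text{ odd}}f(\varphi+p_{i-1},\psi+p_i)-\sum_{i\text{ even}}f(\psi+p_{i-1},\varphi+p_i)=u(\varphi)+u(\psi)+O(M\varepsilon\delta^{-2}e^{-q\delta}).$$

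*Proof.* Suppose first that $f$ is a trigonometric polynomial of degree below $q$ in each variable. The two sums equal
$$\sum_{p,p'}\mu(p,p')f(\varphi+p,\psi+p')=(2q+1)^2\bar f+f_1(\psi),$$
$$\sum_{p,p'}\nu(p,p')f(\psi+p',\varphi+p)=(2q+1)^2\bar f+\bar f-f_1(\varphi).$$
Their difference is exactly $u(\varphi)+u(\psi)$.

In general, the Fourier coefficients satisfy $|\hat f(k,l)|\le\varepsilon e^{-\rho(|k|+|l|)}$. On the smaller strip, the terms with $\max(|k|,|l|)\ge q$ sum to at most $32\varepsilon\delta^{-2}e^{-q\delta}$. The left side minus $u(\varphi)+u(\psi)$ is linear in $f$ and is bounded by $M+3$ times the supremum of $|f|$ on that strip. Applying this bound to the Fourier tail gives the claim. ∎

For a word $B$, let $F_B$ denote the composition of the maps of its letters, applied from first to last.

**Lemma 6.** *There is an absolute constant $A\ge1$ with the following property. Let $F$ be a $(\rho,\varepsilon)$-cell, let $0<2\delta<\rho\le1$ and $q\ge2$, and put $L=L(q)$. Assume that*
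$$e^{-q\delta}\le\sqrt\varepsilon,\qquad AL^2\delta^{-2}\varepsilon^{1/4}\le1.$$
*Then there is a holomorphic map*
$$H(\varphi,w)=\big(\varphi+u(\varphi),\;g(\varphi)+\sqrt\varepsilon\,w\big),$$
*with $|u|\le5\varepsilon$ and $|g|\le\varepsilon$ for $|\mathrm{Im}\,\varphi|<\rho$, such that:*

*(a) For some $(\rho-2\delta,\varepsilon^{5/4})$-cell $\tilde F$, we have $F_{\mathrm{Sub}_q(\alpha)}\circ H=H\circ\tilde F_\alpha$ on the domain of $\tilde F_\alpha$. Every step on the left stays in the domain of $F$.*

*(b) Every $(\varphi,w)$ with $|\mathrm{Im}\,\varphi|<\rho-2\delta$ and $|w|\le\varepsilon$ equals $H(\tilde\varphi,\tilde w)$ for some $|\tilde\varphi-\varphi|\le5\varepsilon$ and $|\tilde w|<1$.*

*Proof.* The first-order phase error of a letter followed by two zeros is
$$f(\varphi,\psi)=E(\varphi,\psi,0)-E(\psi,-\psi,0)+E(-\psi,\psi,0).$$
Let $u$ be the function that Lemma 5 associates with $f$, and put $g(\psi)=G(-\psi,\psi,0)$. The bounds on $u$ and $g$ follow from $|f|\le3\varepsilon$ and $|G|\le\varepsilon$. For large $A$, we have $4L\varepsilon\le\delta$ and $2\sqrt\varepsilon<1$. Cauchy's estimate gives $|u'|\le5\varepsilon/\delta\le1/2$ on $|\mathrm{Im}\,\varphi|<\rho-\delta$. Write
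$$\Gamma=L^2\delta^{-2}\varepsilon^{3/2}\le\varepsilon^{5/4}/A.$$

**Staying in the domain.** Take $|\mathrm{Im}\,\varphi|,|\mathrm{Im}\,\psi|<\rho-2\delta$, $|w|<1$ and $\alpha=\varphi+\psi$. Run $\mathrm{Sub}_q(\alpha)$ from $H(\varphi,w)$. Write the state after $i$ letters as $(\bar\varphi_i+d_i,w_i)$, where $\bar\varphi_i$ is the ideal phase started from $\varphi$. Then $d_0=u(\varphi)$, $|w_0|\le2\sqrt\varepsilon$, and
$$d_i=-d_{i-1}+E(\bar\varphi_{i-1}+d_{i-1},\ \bar\varphi_i-d_{i-1},\ w_{i-1}). \tag{6}$$
By induction, $|d_i|\le(5+i)\varepsilon\le2L\varepsilon$ and $|w_i|\le\varepsilon$ for $1\le i\le L$. All phase arguments thus have imaginary part below $\rho-\delta$ in absolute value.

**The final phase.** By Cauchy's estimate in the phases and Schwarz's lemma in $w$, the last term of (6) equals
$$E(\bar\varphi_{i-1},\bar\varphi_i,0)+O(L\varepsilon^2/\delta+\varepsilon^{3/2}).$$
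Since $L$ is odd,
$$d_L=-u(\varphi)+\sum_{i=1}^L(-1)^{L-i}E(\bar\varphi_{i-1},\bar\varphi_i,0)+O(\Gamma).$$
Grouped in triples, this sum is the left side of Lemma 5. As $e^{-q\delta}\le\sqrt\varepsilon$, we obtain
$$d_L=u(\psi)+O(\Gamma). \tag{7}$$

**The other coordinates.** The last step takes the ideal phase from $-\psi$ to $\psi$, and $|w_{L-1}|\le\varepsilon$. The same estimates, applied to $G$, give
$$w_L=g(\psi)+O(L\varepsilon^2/\delta). \tag{8}$$
The padding is what makes the leading term depend on $\psi$ alone.

**The new cell.** The map $\zeta\mapsto d_L-u(\psi+\zeta)$ is a $1/2$-contraction of the disc $|\zeta|\le\delta$ into itself. Let $\tilde E$ be its fixed point and put
$$\tilde G=\big(w_L-g(\psi+\tilde E)\big)/\sqrt\varepsilon.$$
Both are holomorphic in $(\varphi,\psi,w)$ and periodic in each phase. By construction, $H(\psi+\tilde E,\tilde G)$ is the final state.

By (7), $|\tilde E|\le2|d_L-u(\psi)|=O(\Gamma)$, which is at most $\varepsilon^{5/4}$ for large $A$. It follows that $|g(\psi+\tilde E)-g(\psi)|\le\varepsilon^2/\delta$. Then (8) gives $|\tilde G|=O(\Gamma)$, which is also at most $\varepsilon^{5/4}$ for large $A$. This proves (a).

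For (b), solve $\tilde\varphi=\varphi-u(\tilde\varphi)$ by the same contraction argument. Then $\tilde w=(w-g(\tilde\varphi))/\sqrt\varepsilon$ has norm at most $2\sqrt\varepsilon<1$. ∎

### B.2 Proof of Proposition 2

First let $\kappa=1$. Starting from $F^{(0)}=F$, apply Lemma 6 repeatedly with the parameters of A.2. This gives $(\rho_j,\varepsilon_j)$-cells $F^{(j)}$ and maps $H_j$. By induction,
$$F_{B_j(\alpha)}\circ H_0\circ\dots\circ H_{j-1}=H_0\circ\dots\circ H_{j-1}\circ F^{(j)}_\alpha$$
on the domain of $F^{(j)}_\alpha$, with all intermediate steps defined. In *level-$j$ coordinates*, a whole level-$j$ block thus acts as one step of $F^{(j)}$.

Fix $t\ge s$, and regard each time as the boundary after the corresponding letter. Put $s_0=s$, and let $s_{j+1}$ be the first time strictly after $s_j$ at which a level-$(j+1)$ block begins. Between $s_j$ and $s_{j+1}$ lie at least one and at most $n_j$ level-$j$ blocks. Let $k$ be the largest index with $s_k\le t$. We follow the orbit in three stages.

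1. For $j=0,\dots,k-1$, read the level-$j$ blocks between $s_j$ and $s_{j+1}$. Afterwards $|w|\le\varepsilon_j$, so Lemma 6(b) lets us pass to level-$(j+1)$ coordinates.
2. Read the complete level-$k$ blocks between $s_k$ and $t$. There are at most $n_k$ of them.
3. For $j=k-1,\dots,0$, apply $H_j$ to return to level-$j$ coordinates. Then read the remaining complete level-$j$ blocks before $t$. There are fewer than $L_j$ of them.

Consider the distance between the current phase coordinate and the ideal phase. A level-$j$ block increases it by at most $\varepsilon_j$. A passage between levels $j$ and $j+1$ increases it by at most $5\varepsilon_j$. By (5), it never exceeds
$$\sum_j(2n_j+10)\varepsilon_j\le14\sum_j\sqrt{\varepsilon_j}\le\frac18.$$
Inductively, every phase argument used in the three stages has imaginary part at most $3/8$ in absolute value, which is below every $\rho_j$. Each operation also preserves $|w|<1$. All operations are therefore legitimate, and $|\varphi_t-\bar\varphi_t|\le1/8$.

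For $\kappa<1$, replace $(E,G)$ by $(\zeta E/\kappa,\zeta G/\kappa)$ with $|\zeta|<1$. The difference $\varphi_t-\bar\varphi_t$ is holomorphic in $\zeta$, is bounded by $1/8$, and vanishes at $0$. Schwarz's lemma at $\zeta=\kappa$ finishes the proof. ∎

### B.3 Realizing a cell with a vanilla network

**Lemma 7.** *Assume a) and b), and let $0<\varepsilon\le1/4$. There are real parameters $\theta_0$, with readout $(C_0,v(0))$ and $C_0$ having a right inverse $C_0^\dagger$, and numbers $R\ge4\|C_0^\dagger\|$ and $r_0>0$, with the following property. Say that $h$ has coordinates $(\varphi,w)$ if*
$$v(0)+C_0h=\big(1+\tfrac\varepsilon4w_1\big)v(\varphi),\qquad h=Rw_2,$$
*where $w=(w_1,w_2)\in\mathbb C\times\mathbb C^n$ has norm $\max(|w_1|,|w_2|)$. For every complex $\theta$ with $|\theta-\theta_0|<2r_0$, there is a $(1,\varepsilon)$-cell $F$, holomorphic in $\theta$, such that on its domain $F_\alpha$ sends coordinates of $h$ to coordinates of $\sigma(Wh+Uv(\alpha)+b)$.*

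*Proof.* For $z,x\in\mathbb C^2$, let
$$Z(z,x)=\tfrac12(3-z_1^2-z_2^2)\,(x_1z_1+x_2z_2,\ x_2z_1-x_1z_2).$$
Then
$$Z(rv(\varphi),v(\alpha))=\tilde r\,v(\alpha-\varphi),\qquad\tilde r=1-\tfrac12(r-1)^2(r+2). \tag{9}$$

**Approximating $Z$.** We use the standard finite-difference construction [14]. Choose $b_*$ in the interval of analyticity at which $\sigma$, $\sigma''$ and $\sigma''''$ are all nonzero. Fix a closed complex disc centered at $b_*$ to a neighborhood of which $\sigma$ extends holomorphically.

Quartic forms in the four variables $(z,x)$ form a space of dimension 35. This space has a basis $\omega_1^4,\dots,\omega_{35}^4$, where the $\omega_i$ are real linear forms. Applying $\partial^2/\partial z_1^2$ shows that the $\omega_i^2$ span the quadratic forms.

Take the 140 neurons $\sigma(b_*+k\tau\omega_i)$ with $k\in\{\pm1,\pm2\}$, and let all other neurons equal $\sigma(b_*)$. As $\tau\to0$, the central difference quotients of orders two and four converge to $\sigma''(b_*)\omega_i^2$ and $\sigma''''(b_*)\omega_i^4$, uniformly on bounded complex sets. Each component of $Z$ is a quadratic form plus a quartic form. We can therefore choose real $V,U_0,C_0$ so that
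$$v(0)+C_0\,\sigma(Vz+U_0x+b_*\mathbf 1)$$
is as close to $Z$ as we wish on $|z|,|x|\le6$, with all pre-activations in the concentric disc of half the radius. The image of $Z$ contains the unit circle, so a close approximation forces $C_0$ to have rank two.

**The cell.** Set $W_0=VC_0$ and $b_0=b_*\mathbf 1+Vv(0)$. With $z=v(0)+C_0h$, the update for perturbed weights reads
$$h^+=\sigma\big(Vz+U_0x+b_*\mathbf 1+\Delta W\,h+\Delta U\,x+\Delta b\big),\qquad z^+=v(0)+C_0h^+.$$
We use these formulas with $z$ and $h$ as independent variables. Put $\gamma=\varepsilon/4$ and substitute $z=(1+\gamma w_1)v(\varphi)$, $h=Rw_2$ and $x=v(\varphi+\psi)$. On the domain of a cell with $\rho=1$, we have $|z|,|x|\le6$. Moreover, (9) gives $|\tilde r-1|\le2\gamma^2=\gamma\varepsilon/2$.

Using principal branches, define
$$\zeta_\pm=(z_1^+\pm iz_2^+)e^{\mp i\psi},\qquad r^+=\sqrt{\zeta_+\zeta_-},\qquad E=\frac{\log\zeta_+-\log\zeta_-}{2i}.$$
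When $z^+=Z(z,x)$, both $\zeta_\pm$ equal $\tilde r$. So if $z^+$ is uniformly close enough to $Z$, these functions are holomorphic and periodic, and they satisfy
$$z^+=r^+v(\psi+E),\qquad|E|\le\varepsilon,\qquad|r^+-1|\le\gamma\varepsilon.$$

We now make the choices in order. First fix the approximating network within half of the required distance from $Z$. Next take $R\ge4\|C_0^\dagger\|$ with $\varepsilon R\ge\sqrt n\max|\sigma|$, the maximum being over the fixed disc. Finally take $r_0$ so small that the perturbation keeps the pre-activations in that disc and $z^+$ within the required distance. Then $G=((r^+-1)/\gamma,\ h^+/R)$ is bounded by $\varepsilon$, and $(E,G)$ defines the cell. ∎

### B.4 Proof of Theorem 1

Put $\kappa=\eta/4$ and apply Lemma 7 with $\varepsilon=\kappa\varepsilon_0$. Shrink $r_0$ so that $r_0(R+1)\le\eta/8$. Let $\Theta$ be the real ball of radius $r_0$ around $\theta_0$.

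The state $h_0=0$ has coordinates $(0,0)$. By Proposition 2, for $\theta\in\Theta$ and any real tiled input, every $h_s$ has coordinates with $\varphi_s$ real and $|w|\le\varepsilon$. Write $z_s=v(0)+C_0h_s=\varrho_sv(\varphi_s)$, so that $|\varrho_s-1|\le\varepsilon$.

**Part (iii).** There is $r_1>0$, independent of $s$, $\theta$ and the input, such that every complex $h$ within $r_1$ of $h_s$ has coordinates with $|\mathrm{Im}\,\varphi|\le1/4$ and $|w|<1$. Apply Proposition 2 from time $s$. It shows that $h_t$ is holomorphic in $(\theta,h_s)$ and bounded by $R$ on a complex ball of radius $\min(r_0,r_1)$ around the real point under consideration. Cauchy's estimates give (iii) and the upper bound in (ii).

**Part (ii).** For complex $|\zeta|\le1/4$, restart the network at time $s$ from
$$h(\zeta)=h_s+C_0^\dagger\big(\varrho_sv(\varphi_s+\zeta)-z_s\big).$$
This state has phase $\varphi_s+\zeta$, the same $w_1$ as $h_s$, and norm at most $\varepsilon R+2\|C_0^\dagger\|<R$. By Proposition 2, $\varphi_t(\zeta)$ is within $1/8$ of an affine function of slope $\pm1$. Cauchy's estimate gives $|\varphi_t'(0)|\ge1/2$.

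For real $\zeta$, the radial and angular parts of $z_t'$ are orthogonal, so $|z_t'(0)|\ge1/4$. Since $|h'(0)|\le2\|C_0^\dagger\|$, we conclude that
$$\Big\|\frac{dh_t}{dh_s}\Big\|\ge\frac1{8\|C_0\|\,\|C_0^\dagger\|}.$$
The arguments so far apply to every real tiled input, including the stationary one.

**Part (i).** Let $\xi_k$ range over the complex disc of radius $1/4$ around its value. By A.2, all ideal phases have imaginary part at most $1/4$ in absolute value, and $\bar\varphi_{t_m}=S_m$. Hence $|\varphi_{t_m}-S_m|\le\kappa/8$ and $|\varrho_{t_m}-1|\le\varepsilon\le\kappa/8$.

We have $|v|,|v'|\le2$ on $|\mathrm{Im}\,\varphi|\le1$, so $|z_{t_m}-v(S_m)|\le\kappa/2=\eta/8$. Also $|y_{t_m}-z_{t_m}|\le r_0(R+1)\le\eta/8$. Thus $|y_{t_m}-v(S_m)|\le\eta/4$ on the whole disc, and Cauchy's estimate gives the bound on the derivative. ∎

### B.5 Proofs of the lower bounds

*Proof of Theorem 3.* Let $\bar\varphi_i$ be the ideal phases started from $0$. Put $D_k=\sum_{i=1}^t\cos(k\bar\varphi_i)$ and $N=\lceil2\ell\rceil$. The Fejér kernel
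$$1+2\sum_{k=1}^{N-1}(1-k/N)\cos(k\varphi)$$
is nonnegative and equals $N$ at $0$. Summing it over the phases gives
$$\sum_{k=1}^{N-1}2(1-k/N)D_k\ge NT-t\ge NT/2.$$
The weights on the left sum to $N-1$. Hence $D_k\ge T/2$ for some $k\le N-1<2\ell$.

Started from $\pi/(2k)$, the unperturbed phases are $\bar\varphi_i+(-1)^i\pi/(2k)$. Therefore
$$\frac{d\varphi_t}{d\tau}\Big|_{\tau=0}=e^{-k}\sum_{i=1}^t(-1)^{t-i}\sin\!\big(k\bar\varphi_i+(-1)^i\tfrac\pi2\big)=(-1)^te^{-k}D_k,$$
which has the claimed size. ∎

*Proof of Theorem 4.* Put $\Delta_s=h_s-h_*$ and $m(\beta)=\sum_{s=1}^te^{-\beta|\Delta_s|^2}$. Then $m(1)\le t$ and $m(\Lambda)\ge T/e$. So $\log m$ falls by at most $\log(3t/T)$ while $\log\beta$ grows by $16K^2\log(3t/T)$. By the mean value theorem, some $\beta\in[1,\Lambda]$ satisfies
$$\sum_s\beta|\Delta_s|^2e^{-\beta|\Delta_s|^2}\le\frac{m(\beta)}{16K^2}. \tag{10}$$

At $\tau=0$, we have $\partial y/\partial\tau=\sum_s(p_s\cdot\Delta_s)e^{-\beta|\Delta_s|^2}$. Differentiating in $\xi$, with $h_*$ and $\beta$ fixed, gives
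$$\frac{\partial^2y}{\partial\tau\,\partial\xi}=\sum_s\Big[p_s\cdot a_s-2\beta(p_s\cdot\Delta_s)(a_s\cdot\Delta_s)+p_s'\cdot\Delta_s\Big]e^{-\beta|\Delta_s|^2}.$$
The chain rule gives $p_s\cdot a_s=1$, so the first terms sum to $m(\beta)$. By (10), the second terms contribute at most $m(\beta)/8$ in absolute value. By Cauchy–Schwarz, (10) and $\beta\ge1$, the third terms contribute at most $m(\beta)/4$ in absolute value. The total is at least $5m(\beta)/8\ge5T/(8e)\ge T/5$. ∎
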